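\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mZ{\mathbb{Z}}
\def\Tr{\mathrm{Tr}}
\def\tr{\mathrm{tr}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\bD{\mathbf{D}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\fA{\mathfrak{A}}
\def\fF{\mathfrak{F}}
\def\fH{\mathfrak{H}}
\def\fM{\mathfrak{M}}
\def\wh{\widehat}
\def\eps{\epsilon}
\def\sinc{\mathrm{sinc}}

\title{\LARGE \bf Exact Worst-case Quadratic Costs of Stationary Gaussian Quantum Processes under Relative Entropy Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper computes the largest mean value of an integral quadratic cost over the quantum states whose relative entropy with respect to a nominal state, on a time interval of length $t$, is at most $\eps t$. The nominal model is a zero-mean stationary Gaussian quantum process with a bounded spectral density and a finite nominal cost. It need not be Markovian, and its state need not be faithful. We obtain an exact finite-horizon formula and the exact upper and lower growth rates. These involve a frequency-domain integral and the norm of an operator logarithmic mean of the covariance operator and its complex conjugate. The two rates coincide if the spectral density is continuous, including at infinity, and the symmetrised spectral density has constant rank. For $\eps>0$, the rates are the same for every divergence between the relative entropy and the max-relative entropy. For a stable open quantum harmonic oscillator in its invariant state, driven by vacuum fields, the known upper bounds are replaced by a closed-form limit, which is affine in $\eps$, together with its logarithmic finite-horizon correction.
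\end{abstract}

\section{INTRODUCTION}

The performance of a linear quantum stochastic system, such as an open quantum harmonic oscillator (OQHO), is often measured by the mean value of the integral $\varphi(t)$ of a quadratic form of its variables over a time interval $[0,t]$. This value depends on the state of the system and its environment, which is seldom known exactly. A robust description admits all the states within a given relative entropy of a nominal one and asks for the worst-case cost. For classical systems, the answer is given exactly by a risk-sensitive functional, and this duality underlies minimax LQG control \cite{PJD}.

In the quantum case, Vladimirov, Petersen and James \cite[Theorems 4 and 5]{VPJ18}, building on \cite{YB}, proved that a stable vacuum-driven OQHO with $n$ variables satisfies
\begin{equation}\label{old}
\limsup_{t\to+\infty}\frac1t\sup_{\bD\le\eps t}\bE\varphi(t)
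\le\inf_{\theta>0}\frac{\eps+\gamma(\theta)}{\theta}
\le n\alpha\Big(1+\sigma+\sqrt{\sigma(2+\sigma)}\Big),
\qquad \sigma:=\frac{2\eps}{n\mu}.
\end{equation}
Here, $\bD$ is the relative entropy, $\gamma(\theta)$ is the exponential growth rate of the nominal quadratic-exponential functional (QEF) $\wh\bE\re^{\theta\varphi(t)}$, and $\alpha\re^{-\mu|s|}$ bounds the norm of the weighted two-point covariance function. The rate $\gamma$ was later computed in the frequency domain \cite{VPJ21} and in state space \cite{VP22}, and used for control design \cite{VP23}. These works make the second inequality in (\ref{old}) unnecessary, but they retain the first one, which comes from the Golden-Thompson inequality. For finite matrices and a positive definite nominal state, Rey-Bellet \cite{RB} has recently given the exact worst case through the Gibbs variational principle, together with its counterparts for the sandwiched R\'enyi divergences. Those formulas do not determine the left-hand side of (\ref{old}), where the cost is unbounded, there are infinitely many modes, the nominal state is not faithful, and the horizon tends to infinity.

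The present paper computes this quantity. In the setting of (\ref{old}), the limit exists and equals
\begin{equation}\label{new}
\Tr(\Pi P)+2\eps\lambda_{\max}(KQ),
\end{equation}
where $\Pi$ is the weighting matrix, $P$ and $Q$ are the controllability and observability Gramians, and $K$ is the logarithmic mean of the invariant quantum covariance matrix and its complex conjugate (Theorem~\ref{th:vac}). This expression is simple because a finite relative entropy forces the fields to remain in the vacuum state. Disturbances of the fields can be admitted by measuring the entropy only on selected observables, for example, those in the cost. We therefore solve the problem for any zero-mean stationary Gaussian quantum process with a bounded spectral density and a finite nominal cost, with the entropy taken on the algebra which the process generates over $[0,t]$. Theorem~\ref{th:fin} gives the finite-horizon value, Theorem~\ref{th:rate} gives the upper and lower growth rates, and Theorem~\ref{th:edge} shows that they coincide under continuity conditions. For $\eps>0$, Theorem~\ref{th:max} extends the rates to all divergences between the relative and max-relative entropies.

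Our tools include the functional calculus of Pusz and Woronowicz \cite{PW}, operator means \cite{AT,KA}, the Gibbs variational principle \cite{OP} and the expansion over Matsubara frequencies \cite{Mat}. The expression of a Gaussian modular Hamiltonian through the two-point function is known (see \cite{Fr}), and quadratic perturbations of bosonic equilibrium states are studied in \cite{Pi}. Theorem~\ref{th:edge} is modelled on the norm asymptotics of truncated Toeplitz operators \cite{BS} (see also \cite{BIM} for means of Toeplitz operators with positive symbols), while Theorem~\ref{th:max} uses arguments from \cite{NS,DR}.

The material is arranged as follows. Section~\ref{sec:set} describes the processes and the uncertainty classes. Section~\ref{sec:means} prepares the operator means. Section~\ref{sec:fin} solves the finite-horizon problem. Section~\ref{sec:rate} obtains the growth rates and compares them with the QEF bound. Section~\ref{sec:max} treats other divergences. Section~\ref{sec:vac} applies the results to OQHOs. Section~\ref{sec:conc} concludes.

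\section{GAUSSIAN QUANTUM PROCESSES AND STATE UNCERTAINTY}
\label{sec:set}

Let $Y$ be a quantum process with $d$ components. In order to allow for white noise, we specify it by self-adjoint operators $Y(f)=\int f(s)^\rT Y(s)\rd s$ on a Hilbert space $\fH$, indexed linearly by $f\in L^2(\mR_+,\mR^d)$. They satisfy the Weyl canonical commutation relations (CCRs) and are zero-mean Gaussian in a nominal state $\wh\rho$ with expectation $\wh\bE$:
$$
\re^{iY(f)}\re^{iY(h)}=\re^{-i\langle f,\Lambda h\rangle}\re^{iY(f+h)},
\qquad
\wh\bE\re^{iY(f)}=\re^{-\frac12\langle f,\Sigma f\rangle}.
$$
Stationarity means that the real symmetric operator $\Sigma$ and the real antisymmetric operator $\Lambda$ are convolutions. We write $\Sigma=\cC(\Phi)$ and $\Lambda=\cC(\Psi)$, where $\cC(a)$ is the convolution on $L^2(\mR)$ with a matrix frequency response $a(\lambda)$. Thus $\Phi$ is the symmetrised spectral density. The complex conjugate covariance operators $\Sigma\pm i\Lambda$ have the spectral densities
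$$
S_\pm:=\Phi\pm i\Psi\succcurlyeq0.
$$
The penalised process is $\zeta:=CY$, where $C$ is a real matrix. Our standing assumptions are
\begin{equation}\label{ass}
\Phi\in L^\infty,
\qquad
\cE:=\frac1{2\pi}\int_\mR\Tr(C\Phi(\lambda)C^\rT)\rd\lambda<+\infty.
\end{equation}
For any density operator $\rho$, the mean value of $\varphi(t)=\int_0^t\zeta(s)^\rT\zeta(s)\rd s$ is understood through the Parseval identity:
\begin{equation}\label{cost}
\bE\varphi(t):=\sup_N\bE\varphi_N,
\qquad
\varphi_N:=\sum_{j=1}^NY(C^\rT e_j)^2,
\end{equation}
where $(e_j)$ is a real orthonormal basis of the vector-valued $L^2$ space on $[0,t]$. The results do not depend on this basis. In particular, $\wh\bE\varphi(t)=t\cE$.

Let $\fM_t$ be the von Neumann algebra generated by the operators $\re^{iY(f)}$ with $f$ supported in $[0,t]$. Denote by $\bD_t(\rho)$ the Araki relative entropy of the restrictions of $\rho$ and $\wh\rho$ to $\fM_t$. If the restrictions have densities $\rho_t,\wh\rho_t$ with respect to a trace, it equals the trace of $\rho_t(\ln\rho_t-\ln\wh\rho_t)$. The worst-case cost is
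$$
\Upsilon_t(r):=\sup\{\bE\varphi(t):\ \bD_t(\rho)\le r\},\qquad r\ge0.
$$

We use the following standard facts \cite[Chapter 5]{OP}, \cite{Ko}. The relative entropy is defined for all states of the Weyl $C^*$-algebra over $L^2([0,t],\mR^d)$, and agrees with $\bD_t$ on those given by density operators. It is lower semicontinuous under pointwise convergence of states. It equals the supremum of the relative entropies on the subalgebras $\fA_F$ generated by the finite-dimensional subspaces $F$. A state with finite relative entropy is normal in the GNS representation of the nominal state and is supported within the nominal support. Hence, it is given by a density operator on $\fH$.

Restriction to the single variable $Y(f)$ and the classical entropy inequality, applied to $Y(f)^2/(4\langle f,\Sigma f\rangle)$, yield
\begin{equation}\label{mom}
\bE Y(f)^2\le(4\bD_t(\rho)+2\ln2)\langle f,\Sigma f\rangle
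\end{equation}
for $f$ supported in $[0,t]$, provided $\bD_t(\rho)$ is finite. If $\Sigma f=0$, this follows from absolute continuity.

\section{OPERATOR MEANS OF QUANTUM COVARIANCES}
\label{sec:means}

Let $Z=(Z_+,Z_-)$ be a pair of bounded positive semi-definite operators, and let $R:=\frac12(Z_++Z_-)$. There is a unique self-adjoint contraction $\tau$ which vanishes on $\ker R$ and satisfies $Z_\pm=\sqrt R(I\pm\tau)\sqrt R$. Following \cite{PW}, for a continuous function $f$ on $[-1,1]$, put
$$
f[Z]:=\sqrt R\,f(\tau)\sqrt R .
$$
By the H\"older inequality for the Schatten norms,
\begin{equation}\label{hold}
\|Cf[Z]C^\rT\|_p\le\max|f|\,\|CRC^\rT\|_p,\qquad p=1,2,\infty,
\end{equation}
where $\|\cdot\|_\infty=\|\cdot\|$ is the operator norm. We need the functions
$$
h_u(x):=\frac{1-x^2}{1+(1-2u)x},\quad 0<u<1,
\qquad
\ell_k(x):=\frac{x}{\mathrm{artanh}\,x+i\pi k},\quad k\in\mZ,
$$
with $\ell_0(0):=1$ and $\ell_k(\pm1):=0$. They belong to the space $C_0$ of continuous functions vanishing at $\pm1$. \emph{The span of the functions $h_u$ is dense in $C_0$}, since its closure contains the Taylor coefficients $2^j(1-x^2)x^j$ of $h_u$ at $u=\frac12$.

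The operator $h_u[Z]$ is a weighted harmonic mean. Pointwise minimization in the spectral representation of $\tau$ gives the formula of \cite{AT}:
\begin{equation}\label{var}
\langle y,h_u[Z]y\rangle=\inf_x\Big(\frac{\langle x,Z_+x\rangle}{u}+\frac{\langle y-x,Z_-(y-x)\rangle}{1-u}\Big).
\end{equation}
The operator $\ell_0[Z]$ is the logarithmic mean, which equals $(Z_+-Z_-)/\ln(Z_+/Z_-)$ for scalars. It is an average of harmonic means \cite{KA}:
$$
\ell_0=\int_0^1\frac{h_u\,\rd u}{u(1-u)\big(\pi^2+\ln^2\frac{u}{1-u}\big)}.
$$
Hence, for $f=h_u$ and $f=\ell_0$, the formula (\ref{var}) implies that
\begin{equation}\label{comp}
f[Z+\delta I]\downarrow f[Z]\quad\text{as }\delta\downarrow0,
\qquad
\chi f[Z]\chi\preccurlyeq f[\chi Z\chi]
\end{equation}
for every orthogonal projection $\chi$, where the operations apply to both members of the pair.

Now let $M=(M_k)_{k\in\mZ}$ with $M_k:=C\ell_k[Z]C^\rT$, where $CRC^\rT$ is of trace class. Since $|\ell_k|\le\ell_0$ and $|\ell_k|\le c_k:=1/\max(1,\pi|k|)$,
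\begin{equation}\label{dom}
\|M_k\|\le\|M_0\|,
\qquad
|\Tr M_k^j|\le c_k^2\,\|CRC^\rT\|_2^2\,\|M_0\|^{j-2},\quad j\ge2 .
\end{equation}
Therefore, the series
\begin{equation}\label{G}
\cG_M(\theta):=\frac12\sum_{k\in\mZ}\sum_{j\ge2}\frac{(2\theta)^j}{j}\Tr M_k^j
=-\frac12\sum_{k\in\mZ}\Tr\big(\ln(I-2\theta M_k)+2\theta M_k\big)
\end{equation}
converges absolutely for $\theta\ge0$ with $2\theta\|M_0\|<1$. It is real because $M_{-k}=M_k^*$. The bound (\ref{dom}) will justify all termwise limits in (\ref{G}) and in its derivative. Finally, with the convention $1/0=+\infty$, let
$$
\cL(r,\kappa,g):=\inf_{0<\theta<1/(2\kappa)}\frac{r+g(\theta)}{\theta}.
$$

\begin{lem}\label{lem:cont}
Let $g_j$ be a net of nonnegative convex functions on $[0,\frac1{2\kappa_j})$ with $g_j(0)=0$. Suppose $\kappa_j\to\kappa<+\infty$, and $g_j\to g$ pointwise on $[0,\frac1{2\kappa})$, where $g$ is finite and $g(\theta)=o(\theta)$ at zero. Then $\cL(r,\kappa_j,g_j)\to\cL(r,\kappa,g)$ for any $r\ge0$.
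\hfill$\square$
\end{lem}
\begin{proof}
Fixing $\theta$ shows that the upper limit is at most $\cL:=\cL(r,\kappa,g)$. Let $0<\theta_0<\frac1{2\kappa}$. The nondecreasing functions $g_j(\theta)/\theta$ converge to a continuous function vanishing at zero, so they converge uniformly on $(0,\theta_0]$. On this interval, $(r+g_j(\theta))/\theta\ge\cL-o(1)$. For $\theta>\theta_0$,
$$
\frac{r+g_j(\theta)}\theta\ge2\kappa_jr+\frac{g_j(\theta_0)}{\theta_0}
\ \to\ 2\kappa r+\frac{g(\theta_0)}{\theta_0}\ge\cL-r\Big(\frac1{\theta_0}-2\kappa\Big).
$$
It remains to let $\theta_0\uparrow\frac1{2\kappa}$.
\end{proof}

\section{FINITE-HORIZON WORST-CASE QUADRATIC COST}
\label{sec:fin}

We begin with finitely many variables, allowing for both commuting variables and pure modes.

\begin{lem}\label{lem:fin}
Let $Y$ be a finite vector of quantum variables with the Weyl CCRs and a zero-mean Gaussian nominal state with covariance matrix $\Sigma+i\Lambda$. Let $\zeta:=CY$, $\varphi:=\zeta^\rT\zeta$, $M_k:=C\ell_k[\Sigma+i\Lambda,\Sigma-i\Lambda]C^\rT$ and $\kappa:=\|M_0\|$. Then $\cG_M$ is nonnegative and convex. The maximum of $\bE\varphi$ over the states with relative entropy at most $r$ equals $\wh\bE\varphi+\cL(r,\kappa,\cG_M)$ and is attained at a zero-mean Gaussian state.
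\hfill$\square$
\end{lem}
\begin{proof}
The kernel of $\Sigma$ is contained in that of $\Lambda$, and the corresponding combinations of $Y$ vanish in every state of finite relative entropy. After discarding them, $\Sigma\succ0$, and $M_k=C\ell_k(i\Lambda\Sigma^{-1})\Sigma C^\rT$ is unaffected by real invertible changes of variables. We can thus assume that $\Sigma=I$, and that $\Lambda$ is the direct sum of a zero block and blocks $\left[\begin{smallmatrix}0&x_j\\-x_j&0\end{smallmatrix}\right]$ with $0<x_j\le1$. The nominal state is then a product of standard normal laws, thermal modes ($x_j<1$) and vacuum modes ($x_j=1$).

By the support condition, a state of finite relative entropy contains the vacuum modes as a tensor factor. Having zero mean, these modes add a fixed term to the second moments of $\zeta$. They do not enter $M_k$, since $\ell_k(\pm1)=0$. Hence, they can be discarded too.

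The remaining variables generate the algebra $L^\infty(\mR^a)\otimes\mathcal B(L^2(\mR^b))$ for some $a,b\ge0$, with the trace $\tr:=\int_{\mR^a}\Tr(\cdot)\rd x$. For a real symmetric $H\succ0$, the operator $\re^{-\frac12Y^\rT HY}$, divided by its trace $\cN(H)$, is the density of a zero-mean Gaussian state. Completing the square in the noncommuting variables, using the Williamson normal form and integrating over the commuting variables, we obtain
\begin{equation}\label{part}
\cN(H)=\frac{c}{\sqrt{\det H}}\prod_{j=1}^b\frac{s_j}{\sinh s_j}
=\frac{c}{\sqrt{\det H}}\prod_{k\ge1}\det\Big(I+\frac{H\Lambda}{\pi k}\Big)^{-1}.
\end{equation}
Here, $\pm is_j$ are the nonzero eigenvalues of $H\Lambda$, the constant $c$ depends only on $\Lambda$, and the second equality is Euler's product for $\sinh$.

The nominal density corresponds to $H_0:=\ell_0(i\Lambda)^{-1}$, and $\ell_k(i\Lambda)=\Lambda(H_0\Lambda+\pi kI)^{-1}$ for $k\ne0$. Thus $M_k$ is real and $M_{-k}=M_k^\rT$. For a real symmetric $\Gamma$ with $2\|\Gamma\|\kappa<1$, the matrix $H_0-2C^\rT\Gamma C$ is positive definite, and (\ref{part}) gives
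\begin{align}\nonumber
\ln\frac{\cN(H_0-2C^\rT\Gamma C)}{\cN(H_0)}
&=-\frac12\lim_{L\to\infty}\sum_{|k|\le L}\ln\det(I-2\Gamma M_k)\\
\label{ratio}
&=\Tr(\Gamma C\Sigma C^\rT)+\frac12\sum_{k\in\mZ}\sum_{j\ge2}\frac1j\Tr(2\Gamma M_k)^j .
\end{align}
The linear term uses the identity $\lim_L\sum_{|k|\le L}\ell_k(x)=x\coth(\mathrm{artanh}\,x)=1$ for $|x|<1$.

Let $\omega_\theta$ be the density for $\Gamma=\theta I$, so that $\omega_0$ is nominal. A density $\omega$ of finite relative entropy has finite second moments by (\ref{mom}). Since $\ln\omega_\theta-\ln\omega_0=\theta(\varphi-\wh\bE\varphi)-\cG_M(\theta)$, it satisfies
\begin{equation}\label{gibbs}
\theta(\bE\varphi-\wh\bE\varphi)-\bD(\omega\|\omega_0)=\cG_M(\theta)-\bD(\omega\|\omega_\theta).
\end{equation}
Hence, $\cG_M(\theta)$ is the maximum of the left-hand side over $\omega$. This proves that $\cG_M$ is convex and nonnegative, and that $\bE\varphi-\wh\bE\varphi\le\cL(r,\kappa,\cG_M)$ if $\bD(\omega\|\omega_0)\le r$.

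Differentiation of (\ref{ratio}) in $\Gamma$, together with (\ref{gibbs}), gives the real covariance matrix $V_\theta$ of $\zeta$ in the state $\omega_\theta$ and the relative entropy of this state:
\begin{equation}\label{tilt}
V_\theta=C\Sigma C^\rT+2\theta\sum_{k\in\mZ}M_k^2(I-2\theta M_k)^{-1},
\qquad
\Tr V_\theta=\wh\bE\varphi+\cG_M'(\theta),
\qquad
\bD(\omega_\theta\|\omega_0)=\theta\cG_M'(\theta)-\cG_M(\theta).
\end{equation}
If $r=0$ or $\kappa=0$, then $\cL(r,\kappa,\cG_M)=0$, and the nominal state is optimal. Otherwise, as $2\theta\kappa\uparrow1$, the determinant of $H_0-2\theta C^\rT C$ tends to zero while the $s_j$ stay bounded, so that $\cG_M(\theta)\to+\infty$. The continuous function $\bD(\omega_\theta\|\omega_0)=\theta^2(\cG_M(\theta)/\theta)'$ is therefore unbounded and takes the value $r$ at some $\theta>0$. By (\ref{gibbs}), this $\omega_\theta$ attains the upper bound.
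\end{proof}

We now return to the process $Y$. For an interval $\mathbb I\subset\mR$, let $Z^{\mathbb I}$ be the pair of compressions of $\cC(S_\pm)$ to $L^2(\mathbb I,\mC^d)$, and put
\begin{equation}\label{Mt}
M_k^{\mathbb I}:=C\ell_k[Z^{\mathbb I}]C^\rT,
\qquad
\kappa_t:=\|M_0^{[0,t]}\|,
\qquad
g_t:=\cG_{M^{[0,t]}}.
\end{equation}
The operators $M_k^{[0,t]}$ are of trace class by (\ref{ass}) and (\ref{hold}).

\begin{thm}\label{th:fin}
Suppose (\ref{ass}) holds. Then, for any $t>0$ and $r\ge0$, the function $g_t$ is nonnegative and convex, and
$$
\Upsilon_t(r)=t\cE+\cL(r,\kappa_t,g_t).
$$
\hfill$\square$
\end{thm}
\begin{proof}
Fix $N$ and put $f_j:=C^\rT e_j$. Let $F$ run over the finite-dimensional subspaces of $L^2([0,t],\mR^d)$ containing $f_1,\ldots,f_N$, directed by inclusion. Let $Z^F$ be the compression of $Z^{[0,t]}$ to the complexification of $F$. Lemma~\ref{lem:fin} applies to the algebra $\fA_F$ and the cost $\varphi_N$, with the matrices
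$$
M_k^{F,N}:=\big(\langle f_i,\ell_k[Z^F]f_j\rangle\big)_{1\le i,j\le N}.
$$
Denote the corresponding maximum by $w_{F,N}$.

As $F$ increases, the infimum in (\ref{var}) over the complexification of $F$ decreases to the unrestricted one. By polarization, $\langle f_i,h_u[Z^F]f_j\rangle\to\langle f_i,h_u[Z^{[0,t]}]f_j\rangle$. By density and (\ref{hold}), the same holds for every function in $C_0$. Thus $M_k^{F,N}$ converges to the leading $N\times N$ block $M_k^N$ of $M_k^{[0,t]}$. In view of (\ref{dom}) and Lemma~\ref{lem:cont},
$$
w_{F,N}\to w_N:=\wh\bE\varphi_N+\cL(r,\|M_0^N\|,\cG_{M^N}).
$$
Since restriction does not increase the relative entropy, $\bE\varphi_N\le w_N$ whenever $\bD_t(\rho)\le r$.

Conversely, let $V_F$ be the real covariance form of the Gaussian maximizer on $\fA_F$. By (\ref{mom}), $V_F(f,h)$ is bounded in $F$ for each pair $f,h$. By Tychonoff's theorem, a subnet converges pointwise to a bilinear form $V$ with $V+i\Lambda\succcurlyeq0$. The zero-mean Gaussian state with covariance $V$ is the pointwise limit of the maximizers on each fixed subalgebra $\fA_{F'}$. Its relative entropy is therefore at most $r$ on every $\fA_{F'}$, and hence on the whole algebra. It is thus given by an admissible density operator, for which $\bE\varphi_N=\sum_{j\le N}V(f_j,f_j)=w_N$.

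By (\ref{cost}), it follows that $\Upsilon_t(r)=\lim_Nw_N$. Finally, $M_k^N\to M_k^{[0,t]}$ in the trace norm, and another application of (\ref{dom}) and Lemma~\ref{lem:cont} completes the proof. Convexity and nonnegativity are preserved in both limits.
\end{proof}

\section{GROWTH RATE OF THE WORST-CASE COST}
\label{sec:rate}

With $S:=(S_+,S_-)$, the frequency-domain counterparts of (\ref{Mt}) are
$$
M_k(\lambda):=C\ell_k[S(\lambda)]C^\rT,
\qquad
\kappa_*:=\mathop{\mathrm{ess\,sup}}_\lambda\|M_0(\lambda)\|,
\qquad
g(\theta):=\frac1{2\pi}\int_\mR\cG_{M(\lambda)}(\theta)\rd\lambda .
$$
By (\ref{ass}) and (\ref{dom}), the integral converges for $2\theta\kappa_*<1$, and $g(\theta)=O(\theta^2)$. Also let $\kappa^*:=\mathrm{ess\,sup}_\lambda\|C\Phi(\lambda)C^\rT\|$. The following Szeg\H o type lemma needs neither continuity nor invertibility of the spectral densities.

\begin{lem}\label{lem:sz}
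Under (\ref{ass}), for any $k\in\mZ$ and $j\ge2$,
$$
\lim_{t\to+\infty}\frac1t\Tr\big(M_k^{[0,t]}\big)^j=\frac1{2\pi}\int_\mR\Tr M_k(\lambda)^j\rd\lambda .
$$
\hfill$\square$
\end{lem}
\begin{proof}
Let $\chi$ be the projection onto the functions supported in $[0,t]$. If a matrix function $a\in L^2\cap L^\infty$ has the inverse Fourier transform $\check a$, then
\begin{equation}\label{HS}
\|\cC(a)\chi\|_2^2=\frac t{2\pi}\int_\mR\|a\|_2^2\rd\lambda,
\qquad
\|(I-\chi)\cC(a)\chi\|_2^2=\int_\mR\min(|s|,t)\|\check a(s)\|_2^2\rd s=o(t).
\end{equation}
We claim that, for every $f\in C_0$,
\begin{equation}\label{equiv}
\big\|Cf[Z^{[0,t]}]C^\rT-\chi\,\cC(Cf[S]C^\rT)\chi\big\|_1=o(t).
\end{equation}
Both operators have trace norm at most $t\cE\max|f|$. By density, it suffices to take $f=h_u$. The difference is then positive semi-definite by (\ref{comp}), so only its trace has to be bounded from above.

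Put $U:=S_+/u$ and $V:=S_-/(1-u)$. For $\delta>0$, let $x:=(U+V+\delta I)^{-1}VC^\rT$ for $|\lambda|\le1/\delta$, and $x:=0$ elsewhere. Use the trial vector $\chi\cC(x)e_j$ in (\ref{var}) for $y=C^\rT e_j$, and sum over $j$. This gives
$$
\Tr\big(Ch_u[Z^{[0,t]}]C^\rT\big)
\le\|\cC(\sqrt U)\chi\cC(x)\chi\|_2^2+\|\cC(\sqrt V)\chi\cC(C^\rT-x)\chi\|_2^2
=\frac t{2\pi}\int_\mR q_\delta\rd\lambda+o(t),
$$
where $q_\delta:=\|\sqrt Ux\|_2^2+\|\sqrt V(C^\rT-x)\|_2^2$, and the inner projections have been removed by (\ref{HS}). For $|\lambda|\le1/\delta$, the matrix $x$ minimizes $q_\delta+\delta\|x\|_2^2$. Hence, $q_\delta\le\Tr(CVC^\rT)$, which is integrable, and $q_\delta\to\Tr(Ch_u[S]C^\rT)$ pointwise as $\delta\downarrow0$ by (\ref{var}). The second operator in (\ref{equiv}) has trace $\frac t{2\pi}\int\Tr(Ch_u[S]C^\rT)\rd\lambda$, so dominated convergence proves (\ref{equiv}).

For $f=\ell_k$, both operators in (\ref{equiv}) have norm at most $\kappa^*$, so that the traces of their $j$th powers differ by $o(t)$. With $a:=M_k(\cdot)$, induction based on (\ref{HS}) gives $\|(\chi\cC(a)\chi)^{j-1}-\cC(a^{j-1})\chi\|_2=o(\sqrt t)$. Taking the Hilbert-Schmidt inner product with $\cC(a^*)\chi$ yields $\Tr(\chi\cC(a)\chi)^j=\frac t{2\pi}\int\Tr\,a^j\rd\lambda+o(t)$.
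\end{proof}

\begin{thm}\label{th:rate}
Suppose (\ref{ass}) holds and $\eps\ge0$. Then all limit points of $\kappa_t$, as $t\to+\infty$, lie in $[\kappa_*,\kappa^*]$. Along any sequence $t\to+\infty$ on which $\kappa_t\to\kappa$,
\begin{equation}\label{main}
\frac1t\Upsilon_t(\eps t)\ \to\ \cE+\inf_{0<\theta<1/(2\kappa)}\frac{\eps+g(\theta)}\theta .
\end{equation}
In particular, the upper and lower limits of $\Upsilon_t(\eps t)/t$ are given by the right-hand side with $\kappa=\limsup\kappa_t$ and $\kappa=\liminf\kappa_t$, respectively.
\hfill$\square$
\end{thm}
\begin{proof}
By (\ref{hold}), $\kappa_t\le\kappa^*$. By (\ref{comp}), $\kappa_t\ge\|\chi\cC(M_0)\chi\|$, which tends to $\kappa_*$ by translation invariance. For $Z=Z^{[0,t]}$, the factor $\|CRC^\rT\|_2^2$ in (\ref{dom}) is at most $\kappa^*\cE t$. Lemma~\ref{lem:sz} and dominated convergence in (\ref{G}) therefore give
\begin{equation}\label{glim}
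g_t(\theta)/t\to g(\theta),\qquad g_t'(\theta)/t\to g'(\theta),\qquad 0\le\theta<1/(2\kappa),
\end{equation}
along the sequence. By Theorem~\ref{th:fin}, $\Upsilon_t(\eps t)/t=\cE+\cL(\eps,\kappa_t,g_t/t)$, and Lemma~\ref{lem:cont} leads to (\ref{main}). The last assertion follows because the right-hand side of (\ref{main}) is nondecreasing in $\kappa$.
\end{proof}

In the classical case $\Psi=0$, the operator $M_0^{[0,t]}$ is the covariance operator of $\zeta$, so that $\kappa_t\to\kappa_*$. In the quantum case, the logarithmic mean need not commute with compression, and the ends of the time interval can raise the limit above $\kappa_*$.

\begin{thm}\label{th:edge}
In addition to (\ref{ass}), suppose $S_\pm$ are continuous on the one-point compactification $\mR\cup\{\infty\}$, and $M_0(\lambda)$ is continuous on $\mR$. The last condition is satisfied if $\Phi$ has constant rank on $\mR$. Then
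$$
\lim_{t\to+\infty}\kappa_t=\kappa_\infty:=\max\big(\|M_0^{\mR_+}\|,\|M_0^{\mR_-}\|\big),
$$
and $\Upsilon_t(\eps t)/t$ converges to the right-hand side of (\ref{main}) with $\kappa=\kappa_\infty$ for any $\eps\ge0$.
\hfill$\square$
\end{thm}
\begin{proof}
If $\Phi$ has constant rank, then the pseudoinverse of $\sqrt\Phi$ is continuous, and hence so are $\tau(\lambda)$ and $M_0(\lambda)$.

Applying (\ref{comp}) to the inclusions $[0,t]\subset\mR_+\subset\mR$ and $[-t,0]\subset\mR_-\subset\mR$, and using translation invariance, we obtain
$$
\liminf_{t\to+\infty}\kappa_t\ge\|M_0^{\mR_\pm}\|\ge\kappa_*.
$$

For the upper bound, replace $S_\pm$ with $S_\pm+\delta I$, where $\delta>0$, and mark the resulting objects by $\delta$. Then $M_0^{\mathbb I}\preccurlyeq M_0^{\mathbb I,\delta}$. On the pairs satisfying $\delta I\preccurlyeq Z_\pm\preccurlyeq cI$, the map $Z\mapsto\ell_0[Z]$ is a uniform limit of self-adjoint noncommutative polynomials in $Z_\pm$. This follows from the Weierstrass theorem applied to $R^{\pm1/2}$ and $\ell_0$. Also, $S_\pm+\delta I$ are uniform limits of Hermitian functions, each being a constant plus the Fourier transform of a continuous compactly supported kernel.

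Combining the two approximations, for any $\eta>0$, we obtain self-adjoint operators $B^{\mathbb I}$ and a number $a>0$ with the following properties for all intervals $\mathbb I$. First, $\|M_0^{\mathbb I,\delta}-B^{\mathbb I}\|\le\eta$. Second, $B^{\mathbb I}$ enlarges supports by a distance of at most $a$. Third, $B^{\mathbb I}f=B^{\mathbb I'}f$ if $\mathbb I$ and $\mathbb I'$ coincide within the distance $a$ from the support of $f$.

For a unit vector $f\in L^2[0,t]$, some subinterval of length $2a$ carries at most $1/\lfloor t/(2a)\rfloor$ of its squared norm. Let $f_1$ and $f_2$ be the parts of $f$ to the left and right of this subinterval. Then, uniformly in $f$,
$$
\langle f,B^{[0,t]}f\rangle=\langle f_1,B^{\mR_+}f_1\rangle+\langle f_2,B^{(-\infty,t]}f_2\rangle+O(t^{-1/2}).
$$
Since $\eta$ is arbitrary,
\begin{equation}\label{up}
\limsup_{t\to+\infty}\kappa_t\le\max_\pm\|M_0^{\mR_\pm,\delta}\|.
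\end{equation}

It remains to let $\delta\downarrow0$, which we do for $\mR_+$, the other case being the same. The operator $B^{\mR_+}$ and the compression of $B^\mR$ to $\mR_+$ agree on the functions supported in $[a,+\infty)$. On $L^2[0,a]$, both are compact perturbations of the same constant matrix. Their difference is thus compact. Letting $\eta\to0$, we see that $M_0^{\mR_+,\delta}$ is a compact perturbation of an operator of norm at most $\kappa_*^\delta:=\max_\lambda\|M_0^\delta(\lambda)\|$. The function $M_0(\lambda)$ is continuous at infinity, because $C\Phi(\lambda)C^\rT\to0$ by (\ref{ass}). Hence, Dini's theorem gives $\kappa_*^\delta\downarrow\kappa_*$.

Choose $\delta_j\downarrow0$ and unit vectors $f_j$, weakly convergent to some $f$, such that $\langle f_j,M_0^{\mR_+,\delta_j}f_j\rangle$ tends to $b:=\lim_{\delta\downarrow0}\|M_0^{\mR_+,\delta}\|$. For a fixed $\delta$, monotonicity and the decomposition $f_j=f+(f_j-f)$ give
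$$
b\le\limsup_j\langle f_j,M_0^{\mR_+,\delta}f_j\rangle\le\langle f,M_0^{\mR_+,\delta}f\rangle+(1-\|f\|^2)\kappa_*^\delta .
$$
As $\delta\downarrow0$, this yields $b\le\|f\|^2\|M_0^{\mR_+}\|+(1-\|f\|^2)\kappa_*\le\|M_0^{\mR_+}\|$. Together with (\ref{up}) and Theorem~\ref{th:rate}, this completes the proof.
\end{proof}

At the frequencies where $S_\pm\succ0$, Euler's product sums the series over $k$. With $H:=\ell_0[S]^{-1}$, $H_\theta:=H-2\theta C^\rT C$ and $\sinc z:=\frac{\sin z}z$,
$$
\cG_{M(\lambda)}(\theta)=-\frac12\ln\frac{\det H_\theta\,\det\sinc(\Psi H_\theta)}{\det H\,\det\sinc(\Psi H)}-\theta\Tr(C\Phi C^\rT).
$$

We will now compare (\ref{main}) with the QEF bound in (\ref{old}). Let $\Phi_C:=C\Phi C^\rT$ and $\Psi_C:=C\Psi C^\rT$. Suppose $\zeta$ is such that the formula of \cite[Theorem 8.1]{VPJ21} applies. In the present normalization, it states that, for small $\theta$,
$$
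\gamma(\theta)=-\frac1{4\pi}\int_\mR\ln\det\big(\cos(2\theta\Psi_C)-2\theta\Phi_C\,\sinc(2\theta\Psi_C)\big)\rd\lambda .
$$
Then $\gamma(\theta)=\cE\theta+\frac12v\theta^2+o(\theta^2)$ and $g(\theta)=\frac12v_0\theta^2+o(\theta^2)$, where
$$
v:=\frac1\pi\int_\mR\Tr(\Phi_C^2+\Psi_C^2)\rd\lambda,
\qquad
v_0:=\frac1\pi\int_\mR\sum_{k\in\mZ}\Tr M_k(\lambda)^2\rd\lambda .
$$
By convexity of $\gamma$ and $g$, as $\eps\to0$, the QEF bound equals $\cE+\sqrt{2v\eps}+o(\sqrt\eps)$, whereas the exact rates equal $\cE+\sqrt{2v_0\eps}+o(\sqrt\eps)$.

Let $N_{ab}$ be the entries of $N:=\sqrt\Phi C^\rT C\sqrt\Phi$ in an eigenbasis of $\tau(\lambda)$ with eigenvalues $x_a$. The two integrands are $\sum_{a,b}|N_{ab}|^2(1-x_ax_b)$ and $\sum_{a,b}|N_{ab}|^2\sum_k\ell_k(x_a)\ell_k(x_b)$. Since $\ell_k(x)$ is the $k$th Fourier coefficient of $(1+x)^{1-u}(1-x)^u$ on $0<u<1$,
$$
\sum_{k\in\mZ}\ell_k(x)\ell_k(y)=\int_0^1\big((1+x)(1-y)\big)^{1-u}\big((1-x)(1+y)\big)^u\rd u\le1-xy,
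$$
with equality if and only if $x=y$. Hence, $v_0=v$ if and only if $N$ commutes with $\tau$ almost everywhere, that is, $\Phi C^\rT C\Psi=\Psi C^\rT C\Phi$. In every other case, the QEF bound strictly exceeds the exact rates for all small $\eps>0$. This is a growth rate counterpart of the reduction of variance found for matrices in \cite{RB}.

\section{OTHER ENTROPY THEORETIC UNCERTAINTY CLASSES}
\label{sec:max}

Let $\Upsilon_t^{\max}(r)$ be the supremum of $\bE\varphi(t)$ over the states satisfying $\rho\le\re^r\wh\rho$ as functionals on $\fM_t$. These states form the ball of radius $r$ for the max-relative entropy \cite{Da}. It is contained in the relative entropy ball, so that $\Upsilon_t^{\max}\le\Upsilon_t$.

\begin{thm}\label{th:max}
Suppose (\ref{ass}) holds and $\eps>0$. Then $\Upsilon_t^{\max}(\eps t)=\Upsilon_t(\eps t)+o(t)$ as $t\to+\infty$.
\hfill$\square$
\end{thm}
\begin{proof}
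It suffices to consider a sequence $t\to+\infty$ with $\kappa_t\to\kappa$, and to show that the lower limit of $\Upsilon^{\max}_t(\eps t)/t$ is at least $\cE+\cL$, where $\cL:=\cL(\eps,\kappa,g)$. If $\kappa=0$, then $g=0$ and $\cL=0$, and the nominal state suffices. Let $\kappa>0$ and $\eta>0$.

\emph{Choice of parameters.} Put $r(\theta):=\theta g'(\theta)-g(\theta)$. There exist $0\le\theta<\frac1{2\kappa}$ and $b\ge0$ such that
\begin{equation}\label{choice}
r(\theta)+\frac b{2\kappa}<\eps,
\qquad
w:=\cE+g'(\theta)+b>\cE+\cL-\eta .
\end{equation}
Indeed, if $r$ first reaches $\eps$ at some $\theta_1<\frac1{2\kappa}$, then $g'(\theta_1)=(\eps+g(\theta_1))/\theta_1\ge\cL$. We then take $b=0$ and $\theta$ slightly below $\theta_1$. Otherwise, we take $\theta$ close to $\frac1{2\kappa}$ and $b$ slightly below $2\kappa(\eps-r(\theta))$, using the inequalities
$$
g'(\theta)+2\kappa(\eps-r(\theta))\ge2\kappa(\eps+g(\theta))\ge2\kappa\theta\cL .
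$$

\emph{Gaussian trial states.} For each $t$, use the proof of Theorem~\ref{th:fin} to choose $N$ with the following property. For all sufficiently large $F$, the quantities $\wh\bE\varphi_N$, $\kappa':=\|M_0^{F,N}\|$, $\cG_{M^{F,N}}(\theta)$ and $\cG_{M^{F,N}}'(\theta)$ are within $1/t$ of $t\cE$, $\kappa_t$, $g_t(\theta)$ and $g_t'(\theta)$. The estimates below are uniform in such $F$.

We use the notation of the proof of Lemma~\ref{lem:fin}, with the vacuum modes left unchanged. Let $e$ be a real unit eigenvector of $M_0^{F,N}$ for $\kappa'$, and let $a:=\sqrt{bt}$. Define $\omega$ by shifting the mean of $\omega_\theta$ to $m:=(a/\kappa')H_0^{-1}C^\rT e$. The shift gives $\zeta$ the mean $ae$, and adds $\frac12m^\rT H_0m=a^2/(2\kappa')$ to the relative entropy. By (\ref{tilt}) and (\ref{glim}),
$$
\bD(\omega\|\omega_0)=\Big(r(\theta)+\frac b{2\kappa}\Big)t+o(t),
\qquad
\bE\varphi_N=wt+o(t).
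$$
Furthermore,
$$
\ln\omega-\ln\omega_0=\theta\zeta^\rT\zeta+\beta e^\rT\zeta+\mathrm{const},
\qquad
\beta:=(1-2\theta\kappa')a/\kappa',
$$
where the vacuum modes are omitted from $\zeta$. By Wick's formula, if $\zeta$ is Gaussian with mean $ae$ and real covariance matrix $V$, such a quadratic expression has variance at most $\|V\|(2\theta^2\Tr V+(2\theta a+\beta)^2)$. By (\ref{tilt}), (\ref{dom}) and $\|M_k\|\le c_k\kappa^*$, we have $\|V\|=O(1)$ and $\Tr V=O(t)$, with or without the vacuum modes. Thus both $\ln\omega-\ln\omega_0$ and $\varphi_N$ have variance $O(t)$ in the state $\omega$.

\emph{Smoothing.} Let $\varkappa:=\frac12\re^{\eps t}$, $\Delta:=(\omega-\varkappa\omega_0)_+$ and $\delta:=\tr\Delta$. At each value $x$ of the commuting variables, let $(p_i,y_i)$ and $(q_j,z_j)$ be the eigenvalues and orthonormal eigenvectors of $\omega$ and $\omega_0$. As in \cite{NS}, consider the probability measure $p_i|\langle y_i,z_j\rangle|^2\rd x$. Under it, $\xi:=\ln(p_i/q_j)$ has the same mean and variance as $\ln\omega-\ln\omega_0$ in the state $\omega$. If $T$ is the support projection of $\Delta$, then
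$$
1-\delta=\int\sum_{i,j}\Big(p_i|\langle y_i,(I-T)z_j\rangle|^2+\varkappa q_j|\langle y_i,Tz_j\rangle|^2\Big)\rd x
\ge\int\sum_{i,j}\frac{p_i|\langle y_i,z_j\rangle|^2}{1+\re^\xi/\varkappa}\rd x,
$$
because $p|y|^2+q|z|^2\ge\frac{pq}{p+q}|y+z|^2$. By (\ref{choice}) and Chebyshev's inequality, $\delta\to0$.

Following \cite{DR}, let $U$ be the contraction with $U\sqrt{\varkappa\omega_0+\Delta}=\sqrt{\varkappa\omega_0}$. Since $\omega\preccurlyeq\varkappa\omega_0+\Delta$, we have $U\omega U^*\preccurlyeq\varkappa\omega_0$. Operator monotonicity of the square root gives
$$
\tr\big(\omega(I-\mathrm{Re}\,U)\big)\le\varkappa+\delta-\tr\big(\sqrt{\varkappa\omega_0}\sqrt{\varkappa\omega_0+\Delta}\big)\le\delta .
$$
Hence, $\|(I-U)\sqrt\omega\|_2^2\le2\delta$ and $\|U\omega U^*-\omega\|_1\le2\sqrt{2\delta}$. For large $t$, normalizing $U\omega U^*$ and restoring the vacuum modes gives a state $\rho_F\le\re^{\eps t}\wh\rho$ on $\fA_F$, at a distance $o(1)$ from the trial state. In the trial state, $\varphi_N/t$ concentrates at $w$. The bounded observable $\min(\varphi_N,wt)$ therefore has the mean value $wt-o(t)$ in $\rho_F$.

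\emph{Passage to the whole algebra.} For a fixed $t$, extend the $\rho_F$ to states of the Weyl algebra, and take a pointwise cluster point $\rho$ as $F$ increases. Then $\rho\le\re^{\eps t}\wh\rho$, so that $\rho$ is normal and satisfies this inequality on $\fM_t$. The bound $|\rho_F(O)|^2\le\re^{\eps t}\wh\bE(O^*O)$ extends the convergence from each fixed $\fA_{F'}$ to its strong closure. The latter contains $\min(\varphi_N,wt)$ if $F'$ contains $f_1,\ldots,f_N$. Hence, $\Upsilon_t^{\max}(\eps t)\ge wt-o(t)$, and it remains to let $\eta\to0$.
\end{proof}

Consequently, for $\eps>0$, Theorems~\ref{th:rate} and \ref{th:edge} hold for every divergence which lies between the relative entropy and the max-relative entropy. Examples are the sandwiched R\'enyi divergences of all orders above one, the Petz divergences of orders in $(1,2]$, and the Belavkin-Staszewski entropy \cite{Hi}.

\section{EXACT WORST-CASE COST FOR VACUUM-DRIVEN OSCILLATORS}
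\label{sec:vac}

We will now apply the results to the setting of \cite[Theorem 5]{VPJ18}. The vector $X$ of $n$ system variables satisfies $[X,X^\rT]=2i\Theta$ with a nonsingular real antisymmetric $\Theta$, and $X(0)$ acts irreducibly on the initial space $\fH_0$. It is governed by the quantum stochastic differential equation \cite{HP}
$$
\rd X=AX\rd t+B\rd W,
\qquad
\rd W\rd W^\rT=(I+iJ)\rd t,
\qquad
A\Theta+\Theta A^\rT+BJB^\rT=0,
$$
where $A$ is Hurwitz and $J$ is the standard symplectic matrix. The cost is $\varphi(t)=\int_0^tX^\rT\Pi X\rd s$ with a real $\Pi\succcurlyeq0$. The Gramians $P$ and $Q$ are found from
$$
AP+PA^\rT+BB^\rT=0,
\qquad
A^\rT Q+QA+\Pi=0 .
$$
The nominal state is $\rho_0\otimes\upsilon$, where $\rho_0$ is the invariant zero-mean Gaussian state with covariance matrix $P+i\Theta$, and $\upsilon$ is the vacuum field state.

The process $Y:=(X,\dot W)$, with $C:=[\sqrt\Pi\ \ 0]$, satisfies (\ref{ass}). It generates all bounded operators on the system-field space $\fH_0\otimes\fF_t$ of the interval $[0,t]$. Hence, $\bD_t$ is the relative entropy used in \cite{VPJ18}, and $\Upsilon_t(\eps t)$ is the supremum in (\ref{old}). Since $P+i\Theta\succcurlyeq0$ implies $P\succ0$, the logarithmic mean in (\ref{new}) is the real positive semi-definite matrix
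$$
K:=\sqrt P\,\ell_0\big(iP^{-1/2}\Theta P^{-1/2}\big)\sqrt P .
$$

\begin{thm}\label{th:vac}
For the OQHO and the nominal state described above, let $\kappa$ be the largest eigenvalue of $KQ$, and let $\nu$ be its multiplicity. Then, for any $\eps>0$,
\begin{equation}\label{vac}
\Upsilon_t(\eps t)=\big(\Tr(\Pi P)+2\kappa\eps\big)t+\kappa\nu\ln t+O(1),
\qquad t\to+\infty .
\end{equation}
If $\kappa=0$ or $\eps=0$, then $\Upsilon_t(\eps t)=t\Tr(\Pi P)$ for all $t$.
\hfill$\square$
\end{thm}
\begin{proof}
The vacuum state $\upsilon_t$ on $\fF_t$ is pure. By the support condition, a state of finite relative entropy has the form $\rho'\otimes\upsilon_t$, and its relative entropy is $\bD(\rho'\|\rho_0)$. In the decomposition $X(s)=\re^{sA}X(0)+\int_0^s\re^{(s-u)A}B\rd W(u)$, the second term has zero mean and retains its nominal covariance. Therefore,
\begin{equation}\label{init}
\bE\varphi(t)=t\Tr(\Pi P)+\bE\big(X(0)^\rT Q_tX(0)\big)-\Tr(Q_tP),
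\qquad
Q_t:=\int_0^t\re^{sA^\rT}\Pi\re^{sA}\rd s\preccurlyeq Q .
\end{equation}
Lemma~\ref{lem:fin}, applied to $X(0)$ with the weight $\sqrt{Q_t}$, proves the last assertion.

Let $\kappa>0$ and $r:=\eps t>0$. The matrix $Q-Q_t$ decays exponentially, while the second moments of $X(0)$ are $O(t)$ over the uncertainty class by (\ref{mom}). We can thus replace $Q_t$ with $Q$ in (\ref{init}) with an error $o(1)$. Lemma~\ref{lem:fin} with the weight $\sqrt Q$ gives
$$
\Upsilon_t(r)=t\Tr(\Pi P)+\cL(r,\kappa,\cG_M)+o(1),
\qquad M_0=\sqrt QK\sqrt Q .
$$
Put $u:=1-2\theta\kappa\in(0,1)$. The factors $s_j/\sinh s_j$ in (\ref{part}) stay bounded away from zero, so that $\cG_M(\theta)=-\frac\nu2\ln u+O(1)$ uniformly in $u$. Since $\cG_M\ge0$,
$$
\frac{r+\cG_M(\theta)}\theta=2\kappa\,\frac{r+\cG_M(\theta)}{1-u}
\ge2\kappa\Big(r+ru-\frac\nu2\ln u\Big)-O(1)
\ge2\kappa r+\kappa\nu\ln r-O(1),
$$
because $z-\frac\nu2\ln z$ is bounded from below for $z>0$. The choice $u=1/r$ attains this value up to $O(1)$, which establishes (\ref{vac}).
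\end{proof}

For this process, $\tau(\lambda)$ has only the eigenvalues $\pm1$ on the range of $\Phi(\lambda)$, so that $g=0$ and $\kappa_*=0$. Comparison of (\ref{vac}) with (\ref{main}) shows that $\kappa=\lim\kappa_t$. The whole excess over the nominal cost is thus a boundary effect, caused by the initial state. It is linear in $\eps$, whereas the excess in the QEF bound is of order $\sqrt\eps$ whenever $v>0$. Moreover, the covariance bound $\alpha\re^{-\mu|s|}$ implies $\Tr(\Pi P)\le n\alpha$ and $\kappa\le\kappa^*\le2\alpha/\mu$. Hence,
$$
\Tr(\Pi P)+2\kappa\eps\le n\alpha(1+2\sigma),
$$
which is strictly below the last expression in (\ref{old}) for all $\eps>0$ and $\Pi\ne0$.

For example, let $n=2$, $\Theta=J$, $A=\mathrm{diag}(-1,-4)$, $B=\sqrt5I$ and $\Pi=I$. Then $P=\mathrm{diag}(\frac52,\frac58)$, $Q=\mathrm{diag}(\frac12,\frac18)$ and $K=\frac4{5\ln3}P$. The exact rate is $\frac{25}8+\frac{2\eps}{\ln3}$, which is about $4.95$ at $\eps=1$. Since necessarily $\mu\le1$ and $\alpha\ge\|P+i\Theta\|>2.93$, the last expression in (\ref{old}) exceeds $21.8$ at this $\eps$.

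A larger uncertainty class is obtained by letting $Y$ consist only of some linear combinations of the system variables, including those in the cost. Theorems~\ref{th:fin}, \ref{th:rate} and \ref{th:max} apply to every such choice. Theorem~\ref{th:edge} applies if the transfer function from $W$ to $Y$ has constant rank on the imaginary axis. The function $g$ need not vanish in this case, even for vacuum fields. For instance, if $Y=\zeta$ is a nonzero scalar process of this kind, then $M_0(\lambda)$ is the logarithmic mean of the rational functions $S_+(\lambda)$ and $S_+(-\lambda)$, which is positive almost everywhere.

\section{CONCLUSION}
\label{sec:conc}

We have computed the worst-case quadratic cost under a relative entropy constraint for zero-mean stationary Gaussian quantum processes with a bounded spectral density and a finite nominal cost. Its upper and lower growth rates are determined by a frequency-domain integral and by the norm of a logarithmic mean of the covariance operators. For $\eps>0$, these rates are shared by all divergences between the relative and max-relative entropies. For stable vacuum-driven OQHOs, the bounds (\ref{old}) are replaced with the exact limit (\ref{new}). For general processes, the equality of the two rates has been proved under the conditions of Theorem~\ref{th:edge}, and a finite-dimensional formula for the boundary constant $\kappa_\infty$ has not been obtained.

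\end{document}
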